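# A Short Proof of Variable Selection Consistency for Bayesian Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian forests can assess covariates without a parametric model for the response. Liu, Ročková and Wang (2021) state that a spike-and-forest posterior recovers both the active covariates and the order of the number of leaves, with unknown smoothness and $p>n$. We give a short, self-contained proof. A single Gaussian moment calculation replaces the tests, sieves and covering numbers, and design regularity is not needed. The argument also shows that the original identifiability condition is too strong to hold for large $n$. We therefore prove a more general theorem, which contains the original one, and give an example that meets its hypotheses. Exact selection in this example uses a slightly stronger penalty, and it can fail with the original one.

*Keywords:* BART, Consistency, Oracle Inequality, Spike-and-Slab, Variable Selection

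## 1. Perspectives on Selection Consistency for Forests

In linear regression, consistency of Bayesian variable selection is usually read off a formula for the marginal likelihood. For sums of trees (Chipman et al., 2010), the marginal likelihood of a set of covariates is an intractable average over partitions, and the theory has taken a less direct route.

Ročková and van der Pas (2020) obtained posterior contraction rates for forests grown on a random subset of covariates. Liu, Ročková and Wang (2021), henceforth LRW, turned to recovery of that subset. Their main result, Theorem 4.3, concerns forests with unknown smoothness, while their Theorems 4.1 and 4.2 concern single trees. The only earlier proof we know is theirs, which verifies the conditions of a testing-based theorem of Yang and Pati (2017). It draws on a lemma of Ghosal and van der Vaart (2007), on asymptotics for integer partitions, and on the $k$-$d$ tree, prior mass and entropy estimates of Ročková and van der Pas.

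Our starting point is that a forest with fixed partitions is a linear model. Its integrated likelihood is at most its maximised likelihood, whose fractional moments are explicit. Summing these moments shows that the posterior avoids every forest whose squared bias plus penalty is large. What remains is a deterministic comparison of models.

The ingredients have a history. Bias plus penalty is the index of resolvability of Barron and Cover (1991). Summing fractional powers of prior masses is the method of Walker (2004) and Walker et al. (2007), with general exponents in Zhang (2006), Xing (2008) and Jiang (2014). We apply it to whole linear spaces instead of small balls. The closest results to our Lemma 3.1 are the oracle inequalities for families of linear models of Gao et al. (2020) and Belitser and Nurushev (2019). These use elliptical Laplace and data-dependent priors, respectively. Here the prior is that of LRW, with any penalty constant $C>1$. None of the cited results is used in our proofs.

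Section 2 describes the priors. Section 3 states the consistency results and examines their hypotheses, and Section 4 is a discussion. The proofs are in the Supplemental Materials, where Sections S.1–S.3 form the entire proof of LRW's main theorem.

### 1.1 Notation

A function is identified with its vector of values at the $n$ design points. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|f\|_n=\|f\|/\sqrt n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$. Limits of posterior probabilities are in probability under the true model. Hypotheses need hold only for large $n$. Numbered results of LRW refer to the arXiv version.

## 2. Subset Selection with Spike-and-Forest Priors

For fixed $x_1,\dots,x_n\in[0,1]^p$ with $p\ge2$, we observe
$$
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1).
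$$
The function $f_0$ depends only on the coordinates in a set $\mathcal S_0$ of size $q_0\geq1$. Throughout,
$$
\|f_0\|_\infty\le B,\qquad |f_0(x)-f_0(y)|\le L\|x-y\|^\alpha,\qquad q_0\log p\le n^\gamma,\qquad \gamma=\frac{q_0}{2\alpha+q_0}, \tag{1}
$$
where $B$, $L$, $q_0$ and $\alpha\in(0,1]$ are fixed. A bounded sequence $q_0$ reduces to this case along subsequences.

### 2.1 Prior Specification

A tree is grown from $[0,1]^p$ by repeatedly cutting a leaf in two according to whether a chosen covariate exceeds one of its observed values. It is *valid* if every leaf contains a design point.

A *model* $m$ consists of a pool $\mathcal S\subseteq\{1,\dots,p\}$ and $T\le n$ valid trees that split only on covariates in $\mathcal S$. As in LRW, the trees need not use the whole pool. Let $\boldsymbol K=(K^1,\dots,K^T)$ be their leaf counts and put $Z=\sum_tK^t$. We call $(\mathcal S,\boldsymbol K)$ the *label* of $m$, and write $\Delta(\mathcal S,\boldsymbol K)$ for the number of models with that label.

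All the priors considered have the form
$$
\pi(m)\propto w_m=\frac{\exp\{-C\lambda(\mathcal S,\boldsymbol K)-C_TT\}}{\Delta(\mathcal S,\boldsymbol K)},\qquad C>1,\quad C_T\ge0, \tag{2}
$$
on the models whose labels lie in a specified set. Given $m$, the step heights are independent $\mathcal N(0,1/T)$. The penalty $\lambda$ is chosen below. The two exponential factors in (2) are normalised jointly, as in the calculations of LRW's Section S.1.3.

LRW's benchmark rate and tree sizes are
$$
\varepsilon_n=C_\varepsilon n^{-\alpha/(2\alpha+q_0)}\sqrt{\log n},\qquad K_{\mathcal S}=\big\lfloor C_Kn^{|\mathcal S|/(2\alpha+|\mathcal S|)}\big\rfloor .
$$
We let $C_K$ vary between two positive constants, which permits their rounding of $K_{\mathcal S_0}$ to a power of $2^{q_0}$.

## 3. Variable Selection Consistency

As the step heights vary, the forests of model $m$ fill a linear space $V_m\subseteq\mathbb R^n$ of dimension at most $Z$. Define the *gap* and the *score* of $m$ by
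$$
\delta_m=\min_{f\in V_m}\|f-f_0\|_n,\qquad R_m=n\delta_m^2+\lambda(\mathcal S,\boldsymbol K).
$$
The theorems follow from two facts: the posterior avoids high scores, and a small tree approximates $f_0$ well.

**Lemma 3.1.** *Suppose that, for a fixed $b\ge1$, all labels in the support of (2) satisfy*
$$
|\mathcal S|\log p\le\lambda\qquad\text{and}\qquad Z\log n\le b\lambda. \tag{3}
$$
*There is a constant $A=A(C,b)$ such that, if some single-tree model in the support has score at most $r_n$, then*
$$
\Pi(R_m\le Ar_n\mid Y)\to1 .
$$

*Proof.* Section S.1.

**Lemma 3.2.** *Put $L_0=L(2\sqrt{q_0})^\alpha$. For every design and every real $k\ge1$, some valid tree with pool $\mathcal S_0$ has at most $k$ leaves and gap at most $L_0k^{-\alpha/q_0}$.*

*Proof.* Section S.2.

### 3.1 When $\alpha$ Is Known

For known smoothness, LRW take a single tree with $K_{\mathcal S}$ leaves and
$$
\lambda=\max\{|\mathcal S|\log p,\ n^{|\mathcal S|/(2\alpha+|\mathcal S|)}\log n\}. \tag{4}
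$$
Their prior presupposes that a valid tree with pool $\mathcal S_0$ and $K_{\mathcal S_0}$ leaves exists, and we assume this in the next theorem.

**Theorem 3.1.** *Assume (1) and take the prior (2) with $T=1$, $Z=K_{\mathcal S}$ and penalty (4). There is a constant $M_1$ such that, if $\delta_m>M_1\varepsilon_n$ for all models with $|\mathcal S|\le q_0$ and $\mathcal S\ne\mathcal S_0$, then*
$$
\Pi(\mathcal S=\mathcal S_0\mid Y)\to1 .
$$

*Proof.* Section S.4, where we also deduce Theorem 4.1 of LRW.

### 3.2 When $\alpha$ Is Unknown: Trees and Forests

Now let the prior be supported either on all single-tree models or on all models. For a sequence $1\le h_n\le\log n$, take
$$
\lambda=\max\{|\mathcal S|\log p,\ h_n^{|\mathcal S|}Z\log n\}. \tag{5}
$$
This penalty involves neither $\alpha$ nor $q_0$. The priors of LRW are the case $h_n=1$. Put
$$
\ell_n=h_n^{q_0}\log n,\qquad k_n=(n/\ell_n)^\gamma,\qquad \zeta_n=k_n^{-\alpha/q_0}.
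$$
Then $n\zeta_n^2=k_n\ell_n$, so $k_n$ is the number of leaves at which squared bias and penalty balance.

**Definition 3.1** (Identifiability). Condition $G(\kappa,\delta)$ holds if $\delta_m>\delta$ for every model in the support with $\mathcal S\not\supseteq\mathcal S_0$ or $Z<\kappa$.

**Theorem 3.2.** *Assume (1) and take the prior (2) with penalty (5), for trees or for forests. There is a constant $M_0=M_0(C,L_0)$ such that, for any sequence $\kappa_n$, condition $G(\kappa_n,M_0\zeta_n)$ implies*
$$
\Pi\big(\mathcal S\supseteq\mathcal S_0,\ \kappa_n\le Z\le M_0^2k_n\mid Y\big)\to1 .
$$
*If also $h_n\kappa_n/k_n\to\infty$, then $\mathcal S\supseteq\mathcal S_0$ can be replaced by $\mathcal S=\mathcal S_0$.*

*Proof.* Section S.3.

The choice $h_n=1$, $\kappa_n=K_{\mathcal S_0}$ gives the main theorem of LRW and its single-tree version.

**Theorem 3.3** (LRW, Theorems 4.2 and 4.3). *Assume (1) and take the prior (2) with penalty (5) and $h_n=1$, for trees or for forests. Suppose that $G(K_{\mathcal S_0},M\varepsilon_n)$ holds for some $M>0$. Then, for every $\bar C>0$ and $K_n=\lceil\bar Cn\varepsilon_n^2/\log n\rceil$,*
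$$
\Pi\Big(\mathcal S=\mathcal S_0,\ K_{\mathcal S_0}\le\sum_{t=1}^TK^t\le K_n\ \Big|\ Y\Big)\to1 .
$$

*Proof.* Section S.3.

LRW additionally assume a regular design, $q_0\ge2$, $M>1$ and, for single trees, $C>3$.

### 3.3 The Scope of the Identifiability Condition

The next result explains why Theorem 3.2 leaves $h_n$ and $\kappa_n$ free. It plays no part in the proofs of the theorems above.

**Proposition 3.1.** *Assume (1) and the setting of Section 3.2 with $h_n=1$.*

*(a) For every fixed $M>0$, condition $G(K_{\mathcal S_0},M\varepsilon_n)$ fails for all large $n$.*

*(b) If some inactive covariate is constant over the design, then for every $c>0$ and all large $n$,*
$$
\Pi(\mathcal S=\mathcal S_0,\ Z\ge ck_n\mid Y)\le\tfrac12 .
$$

*Proof.* Section S.5.

**Remark 3.1.** By (a), the hypotheses of LRW's Theorems 4.2 and 4.3 cannot be met with a bounded Hölder constant. This is formally a second proof of those statements, though an uninformative one. It applies equally if the weights (2) are normalised separately for each $T$, or if the gap is taken only over forests bounded by $B$.

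The hypotheses of Theorems 3.1 and 3.2 can be met, with a fixed $f_0$ and $p>n$.

**Example 3.1.** Let $\phi(s)$ be the distance from $s$ to the nearest integer. Writing $(u,v)$ for the first two covariates, take the Takagi-type function
$$
f_0=\sum_{j\ge0}2^{-j/2}\phi(2^ju)\,\phi(2^jv),
$$
for which $q_0=2$ and $\alpha=1/2$. Let $n=\nu4^N$ with $\nu$ fixed, and let $(u,v)$ run through $\nu$ copies of the midpoints of the $2^N\times2^N$ grid. The other covariates are constant within each copy and otherwise arbitrary, with $2\log p\le n^{2/3}$. Section S.6 shows that
$$
\delta_m\gtrsim1\quad\text{if }\mathcal S\not\supseteq\mathcal S_0,\qquad\qquad \delta_m\gtrsim Z^{-1/4}\quad\text{if }Z\le k_n. \tag{6}
$$
Hence Theorem 3.1 applies. Since $\zeta_n=k_n^{-1/4}$, condition $G(ck_n,M_0\zeta_n)$ also holds for a small $c>0$. With $h_n=\log\log n$, Theorem 3.2 gives
$$
\Pi(\mathcal S=\mathcal S_0,\ ck_n\le Z\le M_0^2k_n\mid Y)\to1 .
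$$
With $h_n=1$, it gives the same statement with $\mathcal S\supseteq\mathcal S_0$. If moreover $\nu=1$, Proposition 3.1(b) yields $\Pi(\mathcal S=\mathcal S_0\mid Y)\le\frac12+o_P(1)$. Thus the last hypothesis of Theorem 3.2 cannot be dropped.

## 4. Discussion

Selection consistency for spike-and-forest priors reduces to a comparison of scores. Models that underfit lose through their gap, and models that overfit lose through their penalty. Forests are no harder than trees, because the upper bound on the likelihood uses only the dimension of $V_m$ and its distance from $f_0$.

The comparison also shows what the original penalty achieves. Under an attainable identifiability condition, it retains every active covariate and selects a number of leaves of order $(n/\log n)^\gamma$. At that size, it charges nothing for one more covariate in the pool. A factor $h_n$ tending to infinity, however slowly, supplies the missing charge. We leave open whether further assumptions on the inactive covariates give exact selection when $h_n=1$.

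---

# Supplemental Materials

## S.1 Proof of Lemma 3.1

The posterior probability of $m$ is proportional to $w_mI_m$, where
$$
I_m=\int\exp\big\{\tfrac12\|\xi\|^2-\tfrac12\|Y-f\|^2\big\}\,d\Pi(f\mid m).
$$
Let $P_m$ be the orthogonal projection onto $V_m$ and put $g_m=f_0-P_mf_0$, so that $\|g_m\|^2=n\delta_m^2$. By (3), $r_n\ge(\log n)/b\to\infty$.

### S.1.1 Counting

A forest is built by $s=Z-T\le n^2$ splits, made tree by tree. Each split chooses one of at most $n$ leaves, one of $|\mathcal S|$ covariates and one of at most $n$ thresholds. So $\Delta\le(n^2|\mathcal S|)^s$, with $0^0=1$. Since $|\mathcal S|^s\le s!\,e^{|\mathcal S|}\le n^{2s}e^{|\mathcal S|}$, (3) and $p\geq2$ give
$$
\log\Delta\le4Z\log n+|\mathcal S|\le d\lambda,\qquad d=4b+2. \tag{7}
$$
At most $2^{Z-1}$ vectors $\boldsymbol K$ have total $Z$. For fixed $a>1$ and large $n$, (3) therefore gives
$$
\sum_{(\mathcal S,\boldsymbol K)}e^{-a\lambda}\le\sum_{\mathcal S}p^{-|\mathcal S|}\ \sum_{Z\ge1}2^{Z-1}n^{-(a-1)Z/b}\le1, \tag{8}
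$$
because the first factor is $(1+1/p)^p\le e$ and the second tends to zero.

### S.1.2 The Numerator

Put
$$
\eta=\frac{C-1}{2(C+d+2)}\in(0,\tfrac12),\qquad\theta=1-\eta,\qquad a=C-(C+d+2)\eta=\frac{C+1}2>1 .
$$
The integrand of $I_m$ is largest at $f=P_mY$, where $Y-f=g_m+\xi-P_m\xi$. Hence
$$
I_m\le\exp\big\{\tfrac12\|P_m\xi\|^2-\langle\xi,g_m\rangle-\tfrac12\|g_m\|^2\big\}.
$$
Here $\|P_m\xi\|^2$ is chi-squared with at most $Z$ degrees of freedom. It is independent of $\langle\xi,g_m\rangle\sim\mathcal N(0,\|g_m\|^2)$, since $g_m\perp V_m$. Their moment generating functions give
$$
\mathbb E\,I_m^\theta\le\eta^{-Z/2}e^{-\theta\eta n\delta_m^2/2}\le e^{\eta\lambda-\eta n\delta_m^2/4}.
$$
The last step holds for all $m$ once $n$ is large, because $Z\le b\lambda/\log n$ and $\theta>1/2$. By (7), $w_m^\theta\le\Delta^{-1}e^{-(C-C\eta-d\eta)\lambda}$. Multiplying the two bounds,
$$
\mathbb E\,(w_mI_m)^\theta\le\Delta^{-1}e^{-a\lambda}e^{-\eta R_m/4}.
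$$
Let $W=\sum_{m:R_m>Ar_n}w_mI_m$. The map $x\mapsto x^\theta$ is subadditive and each label carries $\Delta$ models, so (8) yields
$$
\mathbb E\,W^\theta\le e^{-\eta Ar_n/4}. \tag{9}
$$

### S.1.3 The Denominator

Let $*$ denote the given single-tree model, with $K$ leaves and $n\times K$ matrix $X$ of leaf indicators. Its step heights are standard normal, so completing the square gives
$$
I_*=\det(\mathrm{Id}+X'X)^{-1/2}\exp\Big\{\tfrac12\|\xi\|^2-\tfrac12\min_\beta\big(\|Y-X\beta\|^2+\|\beta\|^2\big)\Big\}.
$$
The matrix $X'X$ is diagonal with entries at most $n$. Choose for $\beta$ the leaf averages of $f_0$, so that $Y-X\beta=\xi+g_*$ and $\|\beta\|^2\le KB^2$. With (7), for large $n$,
$$
\begin{aligned}
-\log(w_*I_*)&\le(C+d)\lambda_*+C_T+\tfrac K2\{\log(n+1)+B^2\}+\tfrac12\|g_*\|^2+\langle\xi,g_*\rangle\\
&\le(C+d+b)\,r_n+\langle\xi,g_*\rangle .
\end{aligned}
$$
The last term is centred with variance at most $r_n$, so it exceeds $r_n$ with probability at most $1/r_n$. Put $D=C+d+b+1$. Then $w_*I_*\ge e^{-Dr_n}$ with probability at least $1-1/r_n$.

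Now take $A=4(D+2)/\eta$. By (9) and Markov's inequality, $W\le e^{-(D+1)r_n}$ with probability at least $1-e^{-r_n}$. When both events occur,
$$
\Pi(R_m>Ar_n\mid Y)\le\frac{W}{w_*I_*}\le e^{-r_n}.\qquad\square
$$

## S.2 Proof of Lemma 3.2

We adapt the equal-cube partition that Ročková and van der Pas (2020, Section 3.3) use as motivation. Let $s=\lfloor k^{1/q_0}\rfloor\ge k^{1/q_0}/2$. Divide each active axis into $[0,1/s],(1/s,2/s],\dots,(1-1/s,1]$, which gives $s^{q_0}\le k$ boxes.

Start from the one-leaf tree. If a leaf contains design points from two boxes, then some active covariate is at most a grid value $i/s$ at one of them and exceeds $i/s$ at the other. Split the leaf on this covariate, at its largest observed value in the leaf that is at most $i/s$. Both children contain design points, and no two design points of the same box are separated.

The process ends with one leaf for each occupied box. Over the design points of a leaf, $f_0$ varies by at most $L(\sqrt{q_0}/s)^\alpha\le L_0k^{-\alpha/q_0}$, which bounds the gap. $\square$

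## S.3 Proof of Theorems 3.2 and 3.3

Apply Lemma 3.2 with $k=k_n$. Since $q_0\log p\le n^\gamma\le k_n\ell_n=n\zeta_n^2$, the resulting tree has score at most $(L_0^2+1)k_n\ell_n$. The penalty (5) satisfies (3) with $b=1$. By Lemma 3.1, with $M_0^2=A(L_0^2+1)$, the posterior concentrates on models for which
$$
R_m\le M_0^2k_n\ell_n=M_0^2n\zeta_n^2 .
$$
Such a model has $\delta_m\le M_0\zeta_n$, so $G(\kappa_n,M_0\zeta_n)$ forces $\mathcal S\supseteq\mathcal S_0$ and $Z\ge\kappa_n$. Its penalty is at most its score, so
$$
h_n^{|\mathcal S|-q_0}Z\le M_0^2k_n .
$$
This gives $Z\le M_0^2k_n$. If $\mathcal S\ne\mathcal S_0$, it also gives $h_n\kappa_n\le M_0^2k_n$, which is impossible for large $n$ when $h_n\kappa_n/k_n\to\infty$. This proves Theorem 3.2.

For Theorem 3.3, take $h_n=1$ and $\kappa_n=K_{\mathcal S_0}$. Each of the ratios $\zeta_n^2/\varepsilon_n^2$, $k_n/K_{\mathcal S_0}$ and $k_n/K_n$ is of order $(\log n)^{-\gamma}$. Hence $\kappa_n/k_n\to\infty$, and for large $n$ we have $M_0\zeta_n\le M\varepsilon_n$ and $M_0^2k_n\le K_n$. Theorem 3.2 now gives the claim. $\square$

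## S.4 Proof of Theorem 3.1

Suppose that a valid tree with pool $\mathcal S$ and $K$ leaves exists. Then the design has at least $K$ distinct projections onto $\mathcal S$. Any valid tree with this pool and fewer leaves has a leaf containing two of them, and that leaf can be split. So it can be refined to exactly $K$ leaves without increasing its gap.

Refine the tree of Lemma 3.2, with $k=K_{\mathcal S_0}$, to exactly $K_{\mathcal S_0}$ leaves. Its score is $n^\gamma\log n+O(n^\gamma)$. The penalty (4) satisfies (3) with any $b\ge\max(1,C_K)$. By Lemma 3.1, the posterior concentrates on models with $R_m\le2An^\gamma\log n$.

This excludes $|\mathcal S|>q_0$, where $\lambda\ge n^{(q_0+1)/(2\alpha+q_0+1)}\log n$ and the exponent exceeds $\gamma$. With $M_1=\sqrt{2A}/C_\varepsilon$, the hypothesis on the gap excludes every other $\mathcal S\ne\mathcal S_0$. $\square$

**Deduction of LRW's Theorem 4.1.** Let $f^{\mathcal S}$ be a best approximation of $f_0$ by a tree with pool $\mathcal S$ and $K_{\mathcal S}$ leaves, and let $\delta^{\mathcal S}$ be its gap. For $i\in\mathcal S_0$, $\mathcal S\not\supseteq\mathcal S_0$ and $\mathcal S_1=\mathcal S\cap\mathcal S_0$, LRW assume that
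$$
\delta^{\mathcal S_0\setminus i}>2M\tilde\varepsilon_n,\qquad \tfrac1n\big|\langle f_0-f^{\mathcal S_1},f^{\mathcal S}-f^{\mathcal S_1}\rangle\big|<\tfrac12M'\tilde\varepsilon_n
$$
for constants $M,M'>0$. Here $\tilde\varepsilon_n=C_\varepsilon n^{-\alpha/(2\alpha+q_n)}\sqrt{\log n}$ and $q_n=C_q\lceil n\varepsilon_n^2/\log p\rceil$. By (1), $q_n\gtrsim\log n$, so $\tilde\varepsilon_n\asymp\sqrt{\log n}$.

Refinement gives $\delta^{\mathcal S_1}\ge\delta^{\mathcal S_0\setminus i}$ for $i\in\mathcal S_0\setminus\mathcal S$. Expanding $\|(f_0-f^{\mathcal S_1})-(f^{\mathcal S}-f^{\mathcal S_1})\|_n^2$, we get for large $n$
$$
(\delta^{\mathcal S})^2\ge4M^2\tilde\varepsilon_n^2-M'\tilde\varepsilon_n>M_1^2\varepsilon_n^2 .
$$
Thus their hypotheses imply that of Theorem 3.1. Since every gap is at most $B$ while $\tilde\varepsilon_n\to\infty$, their hypotheses again cannot hold for large $n$. Ours holds in Example 3.1.

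## S.5 Proof of Proposition 3.1

(a) Lemma 3.2 with $k=K_{\mathcal S_0}-1$ gives a tree with $Z<K_{\mathcal S_0}$ and gap $O(n^{-\alpha/(2\alpha+q_0)})=o(\varepsilon_n)$. The gap is attained by the leaf averages of $f_0$, which are bounded by $B$.

(b) Let covariate $j\notin\mathcal S_0$ be constant. No valid tree splits on it, so the pools $\mathcal S_0$ and $\mathcal S_0\cup\{j\}$ admit the same forests. If $Z\ge ck_n$, then for large $n$
$$
Z\log n\ge cn^\gamma(\log n)^{1-\gamma}\ge(q_0+1)\log p,
$$
so the two pools also incur the same penalty. The disjoint events $\{\mathcal S=\mathcal S_0,\ Z\ge ck_n\}$ and $\{\mathcal S=\mathcal S_0\cup\{j\},\ Z\ge ck_n\}$ therefore have equal posterior probability. $\square$

## S.6 Verification of Example 3.1

The series converges uniformly. Between points at distance $t$, its $j$th term changes by at most $2^{-j/2}\min(1,2^jt)$. These bounds sum to $O(\sqrt t)$, so (1) holds.

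It suffices to prove (6) on each copy of the grid, where every leaf reduces to a rectangle in $(u,v)$, possibly empty. Fix $1\le J<N$. For an open dyadic square $Q$ with side $2^{-J}$ and centre $(u_0,v_0)$, put
$$
\psi_Q=(u-u_0)(v-v_0)\mathbb I_Q .
$$
Its mean square over the grid points of $Q$ is of order $2^{-4J}$.

The terms of $f_0$ with $j\ge J$ are even in $u-u_0$, and hence orthogonal to $\psi_Q$. For $j<J$, both factors $\phi(2^j\cdot)$ are affine on $Q$ with slope $\pm2^j$. Therefore
$$
\frac{|\langle f_0,\psi_Q\rangle|}{\|\psi_Q\|^2}=\Big|\sum_{j<J}\pm2^{3j/2}\Big|\ge2^{3(J-1)/2}\Big(1-\frac1{2^{3/2}-1}\Big)\gtrsim2^{3J/2}.
$$
So any function orthogonal to $\psi_Q$ approximates $f_0$ on $Q$ with mean squared error $\gtrsim2^{3J}2^{-4J}=2^{-J}$.

A forest that omits $u$ or $v$ is orthogonal to every $\psi_Q$. Taking $J=1$ proves the first part of (6).

The inner product of $\psi_Q$ with the indicator of a rectangle factors into two sums, one for each axis. Each sum vanishes unless the rectangle has an endpoint strictly inside the corresponding side of $Q$. Thus a forest is orthogonal to $\psi_Q$ unless $Q$ contains one of the at most $4Z$ corners of its leaves.

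Choose $J$ with $8Z\le4^J<32Z$. For large $n$ we have $J<N$, because $Z\le k_n=o(n)$. At least half of the $4^J$ squares contain no corner, so $\delta_m^2\gtrsim2^{-J}\gtrsim Z^{-1/2}$. This is the second part of (6). $\square$
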